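# Flowtime in Colored Multi-Agent Path Finding on Trees Is NP-Hard to Approximate Within Every Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In colored Multi-Agent Path Finding (MAPF), teams of interchangeable agents must reach their teams' targets on an $n$-vertex graph without colliding. Exact optimization was recently shown to be NP-hard on trees, which left open whether trees admit good approximations. We show that for the time objectives they do not, when the number of colors is part of the input and agents may follow one another, as in the standard model.

For every constant $a$, it is NP-hard to approximate the optimal flowtime (sum of costs) within $(\log n)^a$. The factor rises to $2^{\Omega(\sqrt{\log n\log\log n})}$ unless NP has quasi-polynomial-time algorithms. The optimal makespan is NP-hard to approximate within $\Omega(\sqrt{\log n})$. These three bounds hold on trees of maximum degree 3 that are induced subgraphs of the 2D grid. On subdivided stars, flowtime is NP-hard to approximate within $\Omega(\log n)$.

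The main reduction uses the fact that reaching the bottom of a deep stack requires many empty vertices. By controlling their supply, we impose both a budget and several scales of deadlines. This lets us compose Set Cover with itself inside a single tree.

**Keywords:** Multi-Agent Path Finding, Target Assignment, Trees, Hardness of Approximation

## 1 Introduction

*Multi-Agent Path Finding* (MAPF) asks for collision-free motions that bring agents on a graph to their targets. A solution is usually judged by its *makespan*, the latest arrival time, or by its *flowtime*, the sum of the arrival times. In the *colored* variant the agents form teams, and a target may be taken by any member of the right team. This variant is also called combined target assignment and path finding, and is motivated by automated warehouses [11].

For sequential pebble motion, feasibility is decidable in polynomial time, both for distinct pebbles [9] and for colored ones [7]. With a single color, network flow minimizes the makespan [15]. Flowtime is NP-hard in general even for one color, when agents must stay at their goals [10].

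The exact problem is hard on trees as well. Fioravantes et al. [4, 5] proved NP-hardness for makespan under several structural restrictions. Geft [6] then proved NP-hardness for total distance, makespan and flowtime, with distinct agents and with two colors. His reductions start from Stack Rearrangement and produce subdivided stars, that is, paths joined at a common endpoint. He suggests that these results could inform the study of approximation.

**Approximation.** Ma et al. [12] showed that on general graphs the makespan is NP-hard to approximate within any factor below $4/3$, also with two teams. Tan and Grastien [14] give inapproximability results for further MAPF optimization problems, including maximizing the number of agents that reach their goals. We know of no earlier result that excludes a constant-factor approximation on trees. One might expect such an approximation to exist, since in a tree the route of an agent is determined by its target.

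### Our Results

We show that the choice of targets makes time-optimal colored MAPF hard to approximate on trees. Table 1 compares the results with earlier work.

| Graph type | Work | Colors | Makespan | Flowtime |
|---|---|---|---|---|
| General | [12] | 2, or all distinct | $4/3-\varepsilon$ | exact |
| Trees | [4, 5] | 6, or all distinct | exact | |
| Subdivided stars | [6] | 2, or all distinct | exact | exact |
| **Subdivided stars** | **This work** | unbounded | | $\Omega(\log n)$ |
| **Subgrid trees of max. degree 3** | **This work** | unbounded | $\Omega(\sqrt{\log n})$ | $(\log n)^a$ for every $a$ |

*Table 1. Factors within which approximation is NP-hard. "Exact" means NP-hardness of exact optimization.*

- **Flowtime.** There is no polylogarithmic approximation on trees unless P = NP. For some $\delta>0$, there is no $2^{\delta\sqrt{\log n\log\log n}}$-approximation unless NP has quasi-polynomial-time algorithms (Theorem 8).
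- **Makespan.** There is no $o(\sqrt{\log n})$-approximation on trees unless P = NP (Theorem 9).
- **Subdivided stars.** One branching vertex already excludes an $o(\log n)$-approximation for flowtime, unless P = NP (Theorem 10).

The trees in the first two results have maximum degree 3 and are 4-connected grid maps with obstacles. In all three results the number of colors grows with the instance. We make no claim for a fixed number of colors or for distinct agents.

**Relays as a source of hardness.** Suppose that a target is far from the only spare agent of its color. It can still be filled quickly by a relay. A nearby agent of that color leaves its own target to fill it, another agent replaces that one, and so on, with all of them moving at once. We bury the potential relay agents in deep stacks, each holding several colors. Choosing which stacks to dig up is then a covering problem, which we call *Relay Selection*.

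Digging up a stack takes about as many empty vertices as the stack is deep. We keep all empty vertices at the ends of a few long, full paths, and this has two effects. First, the deepest stacks must be dug up one at a time, which limits their number. Second, a late use of the empty vertices disturbs all the agents on such a path. One path thus sets a deadline for every stack of a given depth.

A deadline limits how far away a replacement agent may start. With several scales of deadlines, a relay can branch into alternative subtrees and then continue from a common place, although the graph has no cycle. This allows us to substitute Set Cover into itself, multiplying the gap at each level.

**Earlier ideas that we use.** Viewing pendant paths as stacks, and penalizing delay with a large group of padding agents, both come from [6]. Lemma 3 is the argument of Călinescu, Dumitrescu and Pach [2] for unlabeled chips, applied to empty vertices. Our recursion is in the spirit of the one used by Halperin and Krauthgamer [8] for Group Steiner Tree.

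## 2 Problem Definitions and Notation

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A *subgrid* is an induced subgraph of the square grid.

**Definition 1 (Colored MAPF).** An instance consists of an $n$-vertex graph, colored agents on distinct vertices, and colored targets on distinct vertices. Each color has equally many agents and targets. In each time step, every agent waits or moves to an adjacent vertex. Two agents may not occupy the same vertex or cross an edge in opposite directions. An agent may enter a vertex in the step in which another agent leaves it. A *solution* ends with every target occupied by an agent of its color.

**Optimization objectives.** The *completion time* of an agent is the time of its last move, or $0$ if it never moves. The *makespan* is the largest completion time, and the *flowtime* is the sum of the completion times. This is the model of [6].

A *hole* is an unoccupied vertex. A *stack* is a path attached to the rest of the tree by a single edge at one endpoint, its *top*. Agents cannot pass one another inside a stack, and the number of holes in a stack changes by at most one per step. Any valid sequence of steps is also valid when reversed.

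**Definition 2 (Relay Selection).** An instance consists of a rooted tree $H$, a set $C$ of colors, integers $1=r_0\le r_1\le\dots\le r_L$ with $L\ge1$, and a set $D$ of *depots*. Each depot is located at a vertex of $H$, *carries* a subset of $C$, and has a *class* $i\in\{0,\dots,L\}$. Its *range* is $r_i$. Several depots may share a vertex. Depots of class $0$ are *locked*, and the others are *free*. Two distinct free depots, the *consumer* and the *producer*, carry all colors.

Let $X$ be a set of locked depots and let $\lambda\ge1$. A depot is *usable* for a color $c$ if it carries $c$ and is free or belongs to $X$. A *$\lambda$-chain* for $c$ is a sequence of usable depots from the consumer to the producer in which the distance from each depot to the next is at most $\lambda$ times the range of the former. The set $X$ is *$\lambda$-feasible* if every color has a $\lambda$-chain.

A chain can always be shortened so that its depots are distinct. The slack $\lambda$ models the extra time available to an approximate MAPF solution.

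**Gap Set Cover.** We use the following result [13, 3]. There is a constant $\gamma>0$ such that, given an integer $s\le m$ and a family $\mathcal F$ of at most $m$ sets with union $[m]$, it is NP-hard to distinguish between these cases:

- *Yes:* at most $s$ sets of $\mathcal F$ suffice to cover $[m]$.
- *No:* every cover has more than $gs$ sets, where $g=\gamma\log m$.

By duplicating elements and adjusting $\gamma$, we may assume that $m$ is a sufficiently large power of two.

**Lemma 3.** Let $R$ be a subtree that contains $h$ holes and otherwise only agents of a single color. Any other placement of $h$ holes in $R$ can be reached in at most $h$ steps, using only moves inside $R$.

*Proof.* We use induction on the number of vertices of $R$. If the two placements coincide, there is nothing to do. Otherwise take a leaf $v$ of $R$. If $v$ is a hole in both placements or in neither, delete it.

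Suppose that $v$ is a hole only in the final placement, and let $u$ be a hole nearest to $v$. All the agents on the path from $v$ to $u$ advance toward $u$ in a single step. This makes $v$ a hole. Delete $v$ and continue with $h-1$ holes. The remaining case follows by reversing time. ∎

## 3 Hardness of Relay Selection

A color in our construction specifies one element of the Set Cover instance at each of $J$ places. We first choose a small family of such colors.

**Lemma 4.** Let $d\ge1$, let $m\ge32d+8$ be a power of two, and let $J=m^3$. In time $m^{O(d)}$ one can construct a family $C$ of functions $[J]\to[m]$ with the following property. For any collection of at most $m^{4d}$ partial functions from $[J]$ to $[m]$, each defined on $J/2$ points, some $c\in C$ agrees with every one of them on at least one point.

*Proof.* Let $t=8d+2$. Identify $[J]$ with the field of order $J$, and fix a map from this field to $[m]$ with fibers of equal size. Let $C$ consist of the compositions of this map with the polynomials of degree less than $t$. For a random polynomial, the values $c(j)$ are uniform and $t$-wise independent.

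We use the inequality of Bellare and Rompel [1]. If $t\ge4$ is even and $Z$ is a sum of $t$-wise independent variables in $[0,1]$ with $\mathbb E Z=\mu$, then for all $A>0$,
$$\Pr[|Z-\mu|\ge A]\le 8\left(\frac{t\mu+t^2}{A^2}\right)^{t/2}.$$
Let $Z$ count the agreements with one partial function. Then $\mu=m^2/2\ge t$. Since $4t\le m$,
$$\Pr[Z=0]\le 8(4t/m^2)^{t/2}\le 8m^{-4d-1}<m^{-4d}.$$
A union bound completes the proof. ∎

**Theorem 5.** Let $d,m,J$ be as in Lemma 4, let $\lambda\ge1$ be an integer, and let $\mathcal F$ be a family of at most $m$ sets with union $[m]$. In time $(m\lambda)^{O(d)}$ one can construct a Relay Selection instance with $L=d+1$ and $r_L\le(m\lambda)^{O(d)}$ such that:

- **(a)** A cover with $s$ sets yields a $1$-feasible set of size $\lambda(Js)^d$.
- **(b)** If every cover has at least $s'$ sets, then every $\lambda$-feasible set has size at least $(Js'/2)^d$.

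*Proof.*

**Construction.** The colors are the functions of Lemma 4. We define trees $H_0,\dots,H_d$. Each $H_i$ has a *root*, a *tip*, and a path between them, its *road*, whose length we denote by $h_i$. Some vertices are *paved*. A paved vertex holds one free depot of range $1$ that carries all colors.

The tree $H_0$ is a path with $h_0=\lambda+1$ edges. Its two ends are paved. Each of its $\lambda$ inner vertices holds a locked depot that carries all colors.

For $i\ge1$, put $\rho_i=h_{i-1}+\lambda+1$. The road of $H_i$ consists of $J+1$ *stretches* alternating with $J$ *breaks*:

- A stretch has $\lambda\rho_i+1$ edges, and all its vertices are paved.
- A break has $\lambda+1$ edges, and its inner vertices hold no depots.

For each break $j\in[J]$ and each $A\in\mathcal F$, take a copy of $H_{i-1}$ and identify its root with the *near end* of the break, the end closer to the root of $H_i$. We call it the *subcopy* for $A$ at break $j$. At its tip, add a free depot of range $\rho_i$, its *booster*. This booster carries exactly the colors $c$ with $c(j)\in A$. Note that $\rho_i$ is the distance from the booster to the far end of the break.

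The instance is $H=H_d$. The consumer and the producer are the depots at its root and its tip, respectively. The range-$1$ depots of the paved vertices form class $1$, and the boosters of range $\rho_i$ form class $i+1$.

A copy of $H_i$ that arises in this recursion, including $H_d$ itself, has *rank* $i$. A copy has at most $Jm=m^4$ subcopies. Hence there are at most $m^{4d}$ copies of positive rank and at most $m^{4d}$ of rank $0$. Since $\rho_i\le2h_{i-1}$, we have $h_i\le7J\lambda h_{i-1}$. The size bounds follow.

**Proof of (a).** Select $H_d$. In each selected copy of positive rank, select at every break the $s$ subcopies that correspond to the cover. Let $X$ consist of the locked depots in the selected copies of rank $0$. Then $|X|=\lambda(Js)^d$.

Fix a color $c$. We show by induction on the rank that every selected copy can be crossed from root to tip through usable depots, with slack $1$. For rank $0$, follow the path. For positive rank, follow the stretches one vertex at a time. On reaching break $j$, choose a set of the cover that contains $c(j)$ and cross its subcopy. The booster at the tip of this subcopy carries $c$ and reaches the far end of the break.

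**Proof of (b).** Let $X$ be a set of fewer than $(Js'/2)^d$ locked depots. We find a color with no $\lambda$-chain.

We classify copies and breaks as *strong* or *weak*:

- A copy of rank $0$ is strong if it contains a depot of $X$.
- A break is strong if the sets of its strong subcopies cover $[m]$.
- A copy of positive rank is strong if at least $J/2$ of its breaks are strong.

By induction, a strong copy of rank $i$ contains at least $(Js'/2)^i$ depots of $X$. Thus $H_d$ is weak.

In each weak copy of positive rank, choose $J/2$ weak breaks. For each chosen break, choose an element that its strong subcopies leave uncovered. This gives at most $m^{4d}$ partial functions, and Lemma 4 provides a color $c$ that agrees with each of them somewhere. Therefore every weak copy $Q$ of positive rank has a break $j(Q)$ with the following property:

> Every subcopy at $j(Q)$ whose booster carries $c$ is weak.

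For each weak copy $Q$ we define a subtree $R(Q)$ that contains the root of $Q$ but not its tip. For rank $0$, it is the root alone. For positive rank, it consists of:

1. the road from the root to the near end of $j(Q)$, with all subcopies at earlier breaks;
2. all subcopies at $j(Q)$ whose boosters do not carry $c$;
3. the subtree $R(Q')$ for each remaining subcopy $Q'$ at $j(Q)$.

Let $R=R(H_d)$. It contains the consumer but not the producer. We show that a $\lambda$-chain for $c$ cannot leave $R$.

Every edge that leaves $R$ leads into a break or into a weak copy of rank $0$. In both cases the next $\lambda$ vertices have degree $2$ and hold no usable depot. So a depot of range $1$ in $R$ cannot be followed by a depot outside $R$.

Now consider a booster in $R$ that carries $c$. Suppose that it belongs to a subcopy at break $j$ of a copy $Q$ of rank $i$. The stretches of $Q$ are longer than $\lambda\rho_i$. Hence every vertex within distance $\lambda\rho_i$ of the booster lies on break $j$, in a subcopy at that break, or on one of the two adjacent stretches.

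If $Q$ lies entirely in $R$, so do all these vertices. Otherwise $Q$ is one of the weak copies reached by the recursive definition of $R$. The boosters at $j(Q)$ that carry $c$ lie outside $R(Q)$, and so do all boosters at later breaks. Thus $j<j(Q)$, and all these vertices lie in $R$ by item 1.

Hence $c$ has no $\lambda$-chain, and $X$ is not $\lambda$-feasible. ∎

## 4 From Relay Selection to MAPF on trees

This section gives one reduction that serves both objectives.

**Theorem 6.** Given a Relay Selection instance and an integer $x\ge1$, one can construct positive integers $\Lambda,U$ and a colored MAPF instance on a subgrid tree of maximum degree 3, in time $2^{O(L)}\operatorname{poly}(|V(H)|,|D|,|C|,r_L,x)$, such that:

- **(a)** If there is a $1$-feasible set, the MAPF instance is solvable. If there is one of size at most $x$, some solution has makespan at most $24\Lambda r_L$ and flowtime at most $48(L+2)U$.
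- **(b)** For every $\lambda\ge1$, if some solution has flowtime at most $\lambda U/2$ or makespan at most $\lambda\Lambda/2$, then there is a $\lambda$-feasible set of size at most $\lambda x$.

*Proof.*

**Construction.** Agents with a color in $C$ are called *items*. All other agents share one additional color and are called *fillers*. There will be at most $K=|D||C|$ items, with distinct indices $q\in\{0,\dots,K-1\}$. Set
$$M=|V(H)|+|D|+L+1,\qquad S=30K+10M,$$
$$\ell_i=100^{L+1-i}S\quad(1\le i\le L),\qquad \ell_0=100|D|\ell_1,\qquad \Lambda=x\ell_0.$$
The tree has four kinds of parts.

*Backbone.* Each backbone vertex has a *level*, its distance from the first vertex of the backbone. A vertex $v$ of depth $p$ in $H$ becomes a *stem*, a path of $S$ vertices at levels $p\Lambda,\dots,p\Lambda+S-1$. These vertices have *offsets* $0,\dots,S-1$. The $M$ vertices whose offsets are multiples of $10$ and at least $30K$ are *ports*. Each port receives at most one attachment. For each child $u$ of $v$, a *connector* path with one vertex per level joins a port of the stem of $v$ to the first vertex of the stem of $u$. A connector has at least $\Lambda-S\ge\Lambda/2$ edges.

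*Forks.* Attach a *fork* to every backbone vertex whose level is $5$ modulo $10$. A fork is a path of two new vertices, its *neck*, with two leaves at the far end, a *stop* and a *dock*. On every stem, the dock at offset $30q+5$ is reserved for item $q$.

*Depot stacks.* A depot of class $i$ becomes a stack of $\ell_i$ vertices, attached to a port on the stem of its location. Its deepest vertices hold one item of each color that the depot carries, and each of these vertices is a target of the same color. There are two exceptions: the consumer has the targets but no items, and the producer has the items but no item targets.

*Reservoirs.* Let $n_0$ be the number of vertices defined so far, and put
$$W_i=\lceil n_0r_L/r_i\rceil,\qquad U=n_0r_L\Lambda.$$
For $0\le i\le L$, *reservoir* $i$ is a stack of $W_i+\ell_i+2S$ vertices, attached to a port on the stem of the root. Its top $W_i$ vertices form its *plug*. Its other $\ell_i+2S$ vertices are holes in both the start and the target configuration.

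In each of the two configurations, every vertex not yet specified holds a filler. Every color has equally many agents and targets, the maximum degree is 3, and the size is as claimed.

**Embedding in the grid.** Without its forks, the tree splits into $M$ paths, which we call *arms*. They are the stem of the root, each connector together with the stem it leads to, and each stack. Every arm except the first hangs from a port of a parent arm. Number the arms $0,\dots,M-1$ in preorder, visiting the children of an arm from its last port to its first.

Draw arm $0$ rightward from the origin in row $0$. Draw arm $b>0$ downward from its port to row $10b$, and then rightward. Its vertical part has fewer than $10M$ edges, so every stem is horizontal and lies strictly to the right of the corner of its arm.

The vertical part of arm $b$ passes only the rows of arms that descend from later ports of its parent, and those arms lie strictly to its right. All arms run along rows and columns divisible by $10$. Hence the drawing has no crossings or extra adjacencies. Each fork is attached at the midpoint of a side of a $10\times10$ cell. Draw its neck perpendicular to that side, with one leaf on each side of the second neck vertex. This creates no extra adjacency either, so the tree is a subgrid.

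**Proof of (a).** Call a configuration *resting* if the holes are at their initial positions and every item is either in one of its own docks or in a block of items at the bottom of a depot stack. We use three operations between resting configurations.

*Unloading a depot of class $i$.* Consider the subtree formed by the backbone, reservoir $i$, the part of the depot stack above its items, and the necks and docks of these items on the stem of the depot. It contains only fillers and $\ell_i+2S$ holes.

Use Lemma 3 to empty this part of the stack, the stem, and these necks and docks. This requires at most $\ell_i+S+3K$ holes, and the spare holes stay in the reservoir. The items then walk simultaneously to their docks. They move at the same speed along a common path and leave it at different forks, so they do not collide. Finally, apply Lemma 3 to the backbone, reservoir $i$, the whole stack and these necks, to return the holes. The operation takes at most
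$$2(\ell_i+2S)+(\ell_i+S+3)\le4\ell_i$$
steps.

*Loading a depot.* Suppose that the depot stack holds only fillers, and that one item for each of its item targets is docked on its stem. Reversing an unloading puts these items on those targets in at most $4\ell_i$ steps.

*Rounds.* In an *up round*, any chosen set of docked items moves, each item to its dock on the parent stem. In a *down round*, each chosen item moves to its dock on a specified child stem.

A chosen item makes $\Lambda/10$ *hops*. A hop leads from a leaf of one fork to the stop of the next fork on the route, except that the last hop ends in the dock. The *track* of a hop consists of the $16$ vertices entered: two necks, $11$ backbone vertices, and the destination leaf.

First empty the first track of every chosen item. For this, apply Lemma 3 to the union of the backbone, reservoir $L$ and these tracks, noting that $16K\le\ell_L$. Then all chosen items repeat the following two stages in lockstep:

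1. The item walks along its track in $16$ steps. It leaves $16$ holes behind, on its previous leaf and on the first $15$ vertices of the track.
2. Unless the item has arrived, these holes are moved onto its next track in $16$ steps. The two vertex sets together form a subtree with no item, so Lemma 3 applies.

Number the hops from $0$. Hop $j$ of item $q$ starts at a level congruent to $30q+5\pm10j$ modulo $\Lambda$, with the same sign for all items. Its two stages touch only backbone vertices and forks on $21$ consecutive levels, beginning at that level and extending in the direction of travel. Since $\Lambda\ge30K$, these sets of levels are disjoint for different items. The items that are not chosen sit in stacks or in their own docks, and are not touched.

At the end, apply Lemma 3 to the backbone, reservoir $L$ and the vertices that are now empty outside the reservoirs, to return the holes. A round takes at most $32\Lambda/10+2(\ell_L+2S)\le4\Lambda$ steps.

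*The schedule.* Let $X$ be $1$-feasible. For each color $c$, fix a $1$-chain $v_0,\dots,v_p$ of distinct depots, and assign the item of color $c$ from $v_{j+1}$ to $v_j$ for $0\le j<p$. Assign every other item to its own depot. An item assigned to a depot of class $i$ has to cross at most $r_i$ edges of $H$.

Call a depot *active* if it is free or belongs to $X$. Unload all active depots other than the consumer, one at a time. Then perform $r_L$ pairs of rounds, each an up round followed by a down round. In each pair, every item that has not reached its assigned stem advances by at least one edge of $H$. After pair number $r_i$, load the active depots of class $i$ other than the producer. This produces the target configuration.

Suppose that $|X|\le x$. All unloading takes at most $4(x\ell_0+|D|\ell_1)\le8\Lambda$ steps, and so does all loading. Hence reservoir $i$ is never used after time
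$$16\Lambda+8\Lambda r_i\le24\Lambda r_i,$$
and the makespan is at most $24\Lambda r_L$. We count the agents by their final vertices. Since $W_ir_i\le2n_0r_L$, the flowtime is at most
$$24\Lambda r_Ln_0+\sum_{i=0}^L24\Lambda r_iW_i\le48(L+2)U.$$

**Proof of (b).** Fix a solution that satisfies one of the two bounds. A depot of class $i$ is *open* at time $\tau$ if its stack then contains at least $0.99\ell_i$ holes.

Reservoir $j$ initially has at most $1.02\ell_j$ holes. So the reservoirs $j>i$ initially have fewer than $0.02\ell_i$ holes in total, and the whole tree has fewer than $1.04\ell_0$ holes.

**Lemma 7.** If a depot of class $i$ is open at time $\tau$, then $\tau\le\lambda\Lambda r_i/2$.

*Proof.* No depot is open in the target configuration, so the claim is immediate under the makespan bound. Assume the flowtime bound.

The open stack contains more holes than the reservoirs $j>i$ can supply. Hence at time $\tau$ some reservoir $j\le i$ has fewer holes than initially, and so it contains at least $W_j+1$ agents.

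Consider the $p$-th vertex of its plug, counted from the top. At least $W_j+1-p$ agents lie below this vertex at time $\tau$, and exactly $W_j-p$ lie below it at the end. Thus some agent enters the vertex after time $\tau$, and its final occupant has completion time greater than $\tau$. This holds for every vertex of the plug, so
$$\frac{\lambda n_0r_L\Lambda}{2}=\frac{\lambda U}{2}\ge W_j\tau\ge\frac{n_0r_L}{r_i}\,\tau.$$
The claim follows. ∎

Let $X$ be the set of locked depots that are open at some time. Order them by the first time at which they are open. At time $0$ all depot stacks are full. While one locked depot is open, the stack of any other has fewer than $0.05\ell_0$ holes. A stack gains at most one hole per step. So the first opening occurs at time at least $\ell_0/2$, and consecutive first openings are at least $\ell_0/2$ steps apart. Lemma 7 gives $|X|\ell_0/2\le\lambda\Lambda/2$, that is, $|X|\le\lambda x$.

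It remains to show that $X$ is $\lambda$-feasible. Fix a color $c$. For each depot $v$ that carries $c$, other than the producer, let $\sigma(v)$ be the depot of origin of the item that ends on the $c$-target of $v$. The map $\sigma$ is injective, and its image does not contain the consumer. Iterating it from the consumer therefore gives a sequence of distinct depots that ends at the producer.

Let $v$ be a depot of class $i$ in this sequence, other than the producer. Let $\tau$ be the last time at which the item of color $c$ from $\sigma(v)$ enters the stack of $v$. At time $\tau$ this item is at the top, and it never leaves the stack again. The agents below it are thus exactly those that lie below it at the end, and there are fewer than $|C|$ of them. So the stack contains at least $\ell_i-|C|\ge0.99\ell_i$ holes, and $v$ is open at time $\tau$. In particular, $v$ is usable for $c$.

By time $\tau$, the item has crossed one connector for each edge of $H$ between $\sigma(v)$ and $v$. Lemma 7 gives
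$$\frac{\Lambda}{2}\operatorname{dist}_H(v,\sigma(v))\le\tau\le\frac{\lambda\Lambda r_i}{2}.$$
The sequence is therefore a $\lambda$-chain for $c$. ∎

## 5 Hardness of approximating time-optimal objectives

In this section the number of colors is part of the input. Every instance that we construct is solvable.

**Theorem 8.** Consider colored MAPF under the flowtime objective on $n$-vertex subgrid trees of maximum degree 3.

- **(i)** For every constant $a>0$, it is NP-hard to approximate the optimum within $(\log n)^a$.
- **(ii)** There is a constant $\delta>0$ such that no polynomial-time algorithm approximates the optimum within $2^{\delta\sqrt{\log n\log\log n}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N/\log\log N)})$, where $N$ is the input length.

*Proof.* Take a Gap Set Cover instance and an integer $d$ with $1\le d\le\log m$, specified below. Set
$$\lambda=\left\lfloor(g/4)^{d/2}\right\rfloor,\qquad x=\lambda(Js)^d,$$
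where $J=m^3$. Apply Theorem 5 and then Theorem 6. The running time and the number $n$ of vertices are at most $(m\lambda)^{O(d)}$. The instance is solvable because $\mathcal F$ itself is a cover.

In the yes case there is a $1$-feasible set of size at most $x$. The optimal flowtime is then at most $48(d+3)U$.

In the no case every $\lambda$-feasible set has size at least $(Jgs/2)^d$, whereas
$$\lambda x=\lambda^2(Js)^d\le(Jgs/4)^d<(Jgs/2)^d.$$
The optimal flowtime then exceeds $\lambda U/2$. An approximation within
$$\Gamma=\frac{\lambda}{96(d+3)}$$
therefore distinguishes the two cases.

For (i), choose a constant $d>2a$. The reduction takes polynomial time, and $\Gamma=\Omega((\log m)^{d/2})$. Since $\log n=O(\log m)$, we have $\Gamma\ge(\log n)^a$ for large $m$.

For (ii), choose $d=\lfloor\log m/\log\log m\rfloor$. Then $\lambda=m^{1/2-o(1)}$, so $\Gamma\ge m^{1/3}$ for large $m$. The reduction takes time $m^{O(\log m/\log\log m)}$. In particular $\log n=O(\log^2m/\log\log m)$, and hence $\sqrt{\log n\log\log n}=O(\log m)$. Thus $\Gamma\ge2^{\delta\sqrt{\log n\log\log n}}$ for a suitable constant $\delta>0$. ∎

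The makespan imposes only one deadline, so for this objective we use Theorem 6 with a single range.

**Theorem 9.** There is a constant $\delta>0$ such that it is NP-hard to approximate the optimal makespan of colored MAPF within $\delta\sqrt{\log n}$, even on subgrid trees of maximum degree 3.

*Proof.* Take a Gap Set Cover instance, and set $\lambda=\lfloor\sqrt g\rfloor$ and $x=\lambda s$. Let $C=[m]$, $L=1$ and $r_0=r_1=1$. Let $H$ be a path with $\lambda+1$ edges, with the consumer and the producer at its ends. At each inner vertex, place one locked depot for each $A\in\mathcal F$, carrying the colors in $A$. Apply Theorem 6. This takes polynomial time.

Choosing the depots of a cover at every inner vertex gives a $1$-feasible set. So the instance is solvable, and in the yes case its optimal makespan is at most $24\Lambda$.

A $\lambda$-chain cannot pass directly from the consumer to the producer. Hence the depots of a $\lambda$-feasible set together carry every color. In the no case, such a set has more than $gs\ge\lambda x$ depots, so the optimal makespan exceeds $\lambda\Lambda/2$. The ratio of the two bounds is $\lambda/48=\Omega(\sqrt{\log n})$. ∎

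Finally, a direct reduction gives a logarithmic bound on the trees studied in [6].

**Theorem 10.** There is a constant $\delta>0$ such that it is NP-hard to approximate the optimal flowtime of colored MAPF within $\delta\log n$, even on subdivided stars.

*Proof.* Take a Gap Set Cover instance and let $\Delta=12m^5$. There is one item color for each element of $[m]$, and one filler color.

**Construction.** Attach the following stacks to a center $z$:

- For each $A\in\mathcal F$, an initially empty stack of $m+|A|$ vertices. Its top $m$ vertices are filler targets. Below them is one target for each color in $A$.
- For each $e\in[m]$, a stack of $\Delta$ vertices with no targets. Its only agent is a *remote* item of color $e$ at the bottom.

All further agents required by the targets start on their own leaves adjacent to $z$. There are at most $2m^2$ agents.

**Correctness.** Given a cover with $s_0$ sets, assign each remote item to a set of the cover that contains its color. Fill the stacks of the sets outside the cover from the leaves, one agent at a time and deepest target first. Each agent needs at most $3m$ steps, so this ends by time $6m^3$. Meanwhile the remote items walk to the tops of their own stacks. From time $\Delta$, fill the stacks of the cover in the same way, finishing by time $2\Delta$. The flowtime is at most
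$$2m^2\cdot6m^3+2ms_0\cdot2\Delta\le5ms_0\Delta.$$

Conversely, in any solution the sets whose stacks finally hold a remote item form a cover. A remote item passes all $m$ filler targets of its final stack after time $\Delta$. The fillers that end on those targets therefore contribute at least $m\Delta$ to the flowtime.

The optimum is thus at most $5ms\Delta$ in the yes case and more than $gms\Delta$ in the no case. The ratio is $g/5=\Omega(\log n)$. ∎

## 6 Conclusion

With an unbounded number of colors, and unless P = NP, colored MAPF on trees has no polylogarithmic approximation for flowtime and no constant-factor approximation for makespan. Routes in a tree are unique, so this difficulty comes from choosing targets while sharing a limited supply of empty space. A polynomial-time algorithm with such a guarantee must restrict more than the treewidth, the degree or the grid structure of the map.

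Three questions remain open:

- Our reductions need many colors, each with several agents. Do trees admit a constant-factor approximation for the time objectives with two colors, or with distinct agents?
- Theorems 8 and 9 use the rule that agents may follow one another, which lets a hole cross a plug in one step. Do they remain true without this rule?
- Each rank of our recursion multiplies the gap by $\Theta(\log m)$, and multiplies the distances by at least the slack $\lambda$. Balancing these effects gives the factor $2^{\Theta(\sqrt{\log n\log\log n})}$. Is there an $n^{o(1)}$-approximation for flowtime on trees, or is the problem polynomially hard to approximate?

## References

1. M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
2. G. Călinescu, A. Dumitrescu, and J. Pach. Reconfigurations in graphs and grids. *SIAM Journal on Discrete Mathematics* 22(1), 2008.
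3. I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
4. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler. Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology. *AAAI*, 2024.
5. F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, M. Opler, and T. A. Vu. Solving multiagent path finding on highly centralized networks. *AAAI*, 2025.
6. T. Geft. Hardness of multi-agent path finding on trees: A unified approach. *ESA*, 2026. arXiv:2606.06686.
7. G. Goraly and R. Hassin. Multi-color pebble motion on graphs. *Algorithmica* 58(3), 2010.
8. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
9. D. Kornhauser, G. Miller, and P. Spirakis. Coordinating pebble motion on graphs, the diameter of permutation groups, and applications. *FOCS*, 1984.
10. H. Ma. Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard. arXiv:2608.28658, 2026.
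11. H. Ma and S. Koenig. Optimal target assignment and path finding for teams of agents. *AAMAS*, 2016.
12. H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, and S. Koenig. Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. *AAAI*, 2016.
13. R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
14. X. Tan and A. Grastien. Inapproximability of optimal multi-agent pathfinding problems. *AAAI*, 2025.
15. J. Yu and S. M. LaValle. Multi-agent path planning and network flow. *WAFR*, 2012.
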